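\documentclass{article}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NNN}{\mathcal{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sT}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}

\title{The entropy power conjecture for log-concave measures holds up to order five, and fails at order eleven in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang showed that the entropy power conjecture implies the McKean conjecture. We find the exact form of this implication when Gaussian factors are allowed: a measure and all its products with isotropic Gaussians satisfy the entropy power conjecture up to order $M$ if and only if the $m$-th roots of the normalized entropy derivatives are non-decreasing in $m\le M$. With this criterion we prove the conjecture at orders four and five for log-concave measures in every dimension. We also give explicit log-concave counterexamples at every order $m\ge 11$ in dimension at least $100$, and at every order $m\ge14$ in any dimension.
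\end{abstract}
\vspace{1em}

We start by recalling the setting of \cite{Wan24}; see \cite{Led22} for a survey. Throughout, $X_0\sim\mu_0$ is a random vector in $\RR^D$ with finite second moment, $G$ is an independent standard Gaussian vector, and $\mu_t$ is the law of $X_t=X_0+\sqrt t\,G$, with density $f_t$. Write $H(\mu_t)=\int f_t\log f_t$ and
\[
y(t)=-\frac2D H(\mu_t),\qquad N(t)=e^{y(t)},\qquad a_m(t)=\frac{(-1)^{m-1}}{(m-1)!}\,y^{(m)}(t).
\]
By De Bruijn's identity, $Da_1(t)>0$ is the Fisher information of $\mu_t$. If $\mu_0=\NNN(0,sI_D)$, then $a_m(t)=(s+t)^{-m}$. Three inequalities have been conjectured at each order $m\ge1$.
\begin{itemize}
\item The entropy power conjecture \cite{Tos15}, which involves no assumption on the covariance:
\begin{equation}\label{EP}\tag{EP}
\forall t>0,\quad (-1)^{m-1}N^{(m)}(t)\ge0.
\end{equation}
\item The McKean conjecture \cite{McK66}, for $\mu_0$ with covariance $\sigma^2I_D$:
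\begin{equation}\label{McK}\tag{McK}
\forall t>0,\quad a_m(t)\ge(\sigma^2+t)^{-m}.
\end{equation}
\item The Gaussian completely monotone conjecture \cite{CG15}:
\begin{equation}\label{GCM}\tag{GCM}
\forall t>0,\quad a_m(t)\ge0.
\end{equation}
\end{itemize}
Costa \cite{Cos85} proved \eqref{EP} for $m\le2$, and Toscani \cite{Tos15} proved it for $m=3$ and log-concave $\mu_0$. To our knowledge, no higher order has been obtained for the log-concave class, even on the line. More is known about the two weaker inequalities in this class: for $m\le 5$, \eqref{McK} holds when $D=1$ \cite{ZAG18} and \eqref{GCM} holds for every $D$ \cite{Wan25}. In the other direction, Gu and Sellke \cite{GS26} disproved \eqref{GCM} at order five for a discrete measure, and deduced that a log-concave measure violates it at some unspecified order. Zou, Fan, Gao and Wang \cite{ZFGW26} constructed log-concave counterexamples at all sufficiently large orders. Neither paper gives a numerical value for a failing order in the log-concave case.

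Wang \cite{Wan24} showed that \eqref{EP} at all orders $m\le M$ gives $a_m\ge a_1^m$ for $m\le M$, from which \eqref{McK} follows by the Cram\'er--Rao bound. This note asks how much more the hypothesis implies, and up to which order it is available. The natural classes of measures, such as the log-concave measures of all dimensions, are closed under products with Gaussians. For such classes the first question has an exact answer.

\begin{proposition}\label{prop:exact}
For any $\mu_0$ and $M\ge2$, the following are equivalent.
\begin{itemize}
\item[(i)] For all $n\ge0$ and $s>0$, the measure $\mu_0\otimes\NNN(0,sI_n)$ on $\RR^{D+n}$ satisfies \eqref{EP} for all $m\le M$.
\item[(ii)] For all $t>0$, the numbers $a_1(t),\dots,a_M(t)$ associated with $\mu_0$ are positive and
\begin{equation}\label{chain}
a_1(t)\le a_2(t)^{1/2}\le\dots\le a_M(t)^{1/M}.
\end{equation}
\end{itemize}
Moreover, a product of two measures satisfying (ii) satisfies (ii).
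\end{proposition}

Wang's inequality compares each term of \eqref{chain} with the first one. The first two links of \eqref{chain} are Costa's inequality and \cite[Eq.~(26)]{Tos15}. Each link amounts to a family of inequalities that are \emph{affine} in the entropy, which makes new cases of \eqref{EP} accessible.

\begin{proposition}\label{prop:five}
Let $\mu_0$ be log-concave, in any dimension. Then \eqref{chain} holds with $M=5$, and \eqref{EP} holds for all $m\le5$. These inequalities are strict unless $\mu_0$ is a Gaussian with covariance $sI_D$, $s\ge0$.
\end{proposition}

The same criterion shows where to look for a counterexample.

\begin{proposition}\label{prop:eleven}
The measure $\nu=\frac12\NNN(-1,1)+\frac12\NNN(1,1)$ is log-concave, and:
\begin{itemize}
\item[(a)] for every $D\ge100$, the measure $\nu\otimes\NNN(0,\frac{20}{21}I_{D-1})$ violates \eqref{EP} at every order $m\ge11$;
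\item[(b)] for every $D\ge1$, the measure $\nu^{\otimes D}$, whose covariance is $2I_D$, violates \eqref{EP} at every order $m\ge14$.
\end{itemize}
\end{proposition}

So the largest $M$ for which all log-concave measures satisfy \eqref{EP} up to order $M$ lies between $5$ and $10$. We do not decide the orders $6$ to $10$.

Several of our tools come from earlier work. Lemma~\ref{lm:series} uses the same recurrence as \cite{Wan24}, in the opposite direction, and is in the spirit of Kaluza's sign criterion \cite{Kal28}. Products with very wide Gaussians are used in \cite{ZFGW26} to raise the dimension of a counterexample; here the variance is tuned to the measure. The formulas of Lemma~\ref{lm:derivatives} are of the kind produced by Ledoux's iterated gradients \cite{Led95,Led16}. Proving signs by sums of squares follows \cite{CG15,ZAG18,GYG22}.

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
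Let $e_m=(-1)^{m-1}N^{(m)}(t)/(m!\,N(t))$, so that \eqref{EP} reads $e_m\ge0$. Expanding $N(t-z)/N(t)$ gives the identity of formal power series
\begin{equation}\label{series}
1-\sum_{m\ge1}e_mz^m=\exp\Big(-\sum_{k\ge1}\frac{a_k}{k}z^k\Big).
\end{equation}

Entropy is additive over products. So the $a_m$ of a product measure is the average of the $a_m$ of its factors, weighted by their dimensions. The set $\{(p,q):p>0,\ q\ge p^{m/(m-1)}\}$ is convex, hence (ii) is preserved by products. Isotropic Gaussians satisfy (ii). Therefore (ii) implies (i) by Lemma~\ref{lm:series} below.

Conversely, assume (i) and fix $2\le m\le M$. Put $\theta=D/(D+n)$ and $\lambda=1/(s+t)$. For the product measure, $a_k$ is replaced by $\theta a_k+(1-\theta)\lambda^k$, and the series \eqref{series} becomes
\begin{equation}\label{diluted}
(1-\lambda z)\exp\Big(\theta\sum_{k\ge1}\frac{\lambda^k-a_k}{k}z^k\Big).
\end{equation}
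As $n\to\infty$, the $e_m$ of the product is therefore
\[
\frac{\theta\,\ell_m(\lambda)}{m(m-1)}+O(\theta^2),\qquad\text{where}\quad \ell_m(\lambda)=(m-1)a_m-m\lambda a_{m-1}+\lambda^m.
\]
Since $s>0$ is arbitrary, $\ell_m(\lambda)\ge0$ for all $\lambda\in[0,1/t]$.

We check that this interval contains the minimizer of $\ell_m$ on $[0,\infty)$. Since $a_{m-1}'=-(m-1)a_m$,
\[
\frac{d}{dt}\big(t^ma_{m-1}(t)-t\big)=-t^m\ell_m(1/t)\le0.
\]
By Lemma~\ref{lm:regularity}(b), $t^ma_{m-1}(t)-t\to0$ as $t\to0$. Hence $a_{m-1}(t)\le t^{-(m-1)}$. By induction on $m$ we may assume $a_{m-1}>0$. Then $\lambda=a_{m-1}^{1/(m-1)}$ lies in $[0,1/t]$, and $\ell_m(\lambda)\ge0$ reads $a_m\ge a_{m-1}^{m/(m-1)}>0$.
\end{proof}

\begin{lemma}\label{lm:series}
Let $a_1,\dots,a_M$ be positive numbers with $a_m^{1/m}$ non-decreasing, and define $e_1,\dots,e_M$ by \eqref{series}. Then $e_1=a_1$ and $me_m\ge a_m-a_{m-1}^{m/(m-1)}\ge0$ for $2\le m\le M$.
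\end{lemma}

\begin{proof}
Differentiating \eqref{series} in $z$ gives
\begin{equation}\label{recurrence}
me_m=a_m-\sum_{k=1}^{m-1}e_ka_{m-k}.
\end{equation}
In particular $e_1=a_1$. Let $m\geq 2$ and suppose $e_1,\dots,e_{m-1}\ge0$. After rescaling $z$, we may assume $a_{m-1}=1$, so that $a_k\le1$ for all $k\le m-1$. Dividing \eqref{series} by $1-z$ gives
\[
\sum_{n\ge0}(1-e_1-\dots-e_n)z^n=\exp\Big(\sum_{k\ge1}\frac{1-a_k}{k}z^k\Big).
\]
The coefficient of $z^{m-1}$ on the right is non-negative. So $\sum_{k<m}e_ka_{m-k}\le\sum_{k<m}e_k\le1$, and \eqref{recurrence} yields $me_m\ge a_m-1$.
\end{proof}

From now on, write $f_t=e^{-V}$, let $\EE$ denote integration against $\mu_t$, and write $V_i,V_{ij},\dots$ for the spatial derivatives of $V$. The heat equation reads $\partial_tV=\frac12\Delta V-\frac12|\nabla V|^2$.

\begin{lemma}\label{lm:regularity}
\begin{itemize}
\item[(a)] Let $F$ be a polynomial in $V_i,V_{ij},\dots$ Then $F$ is $\mu_t$-integrable, $\EE[\partial_iF]=\EE[FV_i]$, and $\frac d{dt}\EE F=\EE[\partial_tF+\frac12\Delta F]$ for $t>0$.
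\item[(b)] There are constants $C_{m,D}$ such that $|a_m(t)|\le C_{m,D}\,t^{-m}$ for all $t>0$.
\item[(c)] If \eqref{EP} holds at some order, then it holds at all lower orders.
\end{itemize}
\end{lemma}

\begin{proof}
We use the standard formula
\[
\frac{\partial^\alpha f_t}{f_t}(X_t)=(-1)^{|\alpha|}\,t^{-|\alpha|/2}\,\mathrm{E}\big[\mathrm{He}_\alpha(G)\mid X_t\big],
\]
where $\mathrm{He}_\alpha$ is a Hermite polynomial. Each $\partial^\alpha V$ with $|\alpha|\ge1$ is a linear combination of products of such ratios, of total order $|\alpha|$. By the Jensen and H\"older inequalities, a product $F$ of derivatives of $V$ of total order $k$ satisfies $\EE|F|\le Ct^{-k/2}$.

Thus $Ff_t$ and $\partial_i(Ff_t)$ are Lebesgue integrable, so $\int\partial_i(Ff_t)=0$. Moreover $\partial_t(Ff_t)=\tilde Ff_t$, where $\tilde F$ is a combination of products of total order $k+2$. By Fubini's theorem, $\EE F$ is a primitive of $\EE\tilde F$, which is continuous by the same argument. Two integrations by parts then give (a). Starting from $Da_1=\EE|\nabla V|^2$ and iterating gives (b).

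By (b) and \eqref{recurrence}, $e_m=O(t^{-m})$. Also $N(t)=O(t)$ as $t\to\infty$, because Gaussians maximize entropy at a given second moment. So $N^{(m)}(t)\to0$ as $t\to\infty$ for $m\ge2$. If \eqref{EP} holds at order $m+1$, then $(-1)^{m-1}N^{(m)}$ is non-increasing, hence non-negative. Order one always holds.
\end{proof}

For the next proof, let $A=\nabla^2V$, $B=\nabla^3V$ and $L=\Delta-\nabla V\cdot\nabla$. Operators act on tensors entrywise, $|\cdot|$ is the Hilbert--Schmidt norm, and repeated indices are summed. At each point, take an orthonormal eigenbasis of $A$, with eigenvalues $\kappa_i$. For polynomials $p(u)$ and $q(u,v,w)$, set
\begin{gather*}
\sA[p]=\EE\tr p(A),\qquad
\sB[q]=\EE\sum_{i,j,k}q(\kappa_i,\kappa_j,\kappa_k)V_{ijk}^2,\qquad
\sC[p]=\EE\sum_{i,j,k,l}p(\kappa_i)V_{ijkl}^2,\\
\sR=\EE|\nabla^5V|^2,\qquad \sT=\EE[V_{ijkl}V_{ijr}V_{klr}].
\end{gather*}
The integrands are tensor contractions; for instance $\sB[u]=\EE[V_{ij}V_{ikl}V_{jkl}]$. So they do not depend on the basis, and Lemma~\ref{lm:regularity}(a) applies to them. Since $B$ is symmetric, $\sB[q]$ is unchanged when the variables of $q$ are permuted.

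\begin{proof}[Proof of Proposition~\ref{prop:five}]
Convolution preserves log-concavity, so all the $\kappa_i$ are non-negative. Fix $t>0$ and $2\le m\le5$, and assume by induction that $a_{m-1}(t)>0$. Replacing $(X_0,t)$ by $(\sqrt\lambda X_0,\lambda t)$ divides each $a_k$ by $\lambda^k$, so we may assume $a_{m-1}(t)=1$. With $P_k=D(k-1)!\,a_k$, we then have
\[
D(m-1)!\,(a_m-1)=P_m-mP_{m-1}+(m-2)!\,D=:Q_m.
\]
We will show that
\begin{equation}\label{goal}
Q_m\ge\sA[(u-1)^2].
\end{equation}
This gives $a_m\ge1$. Equality forces $A\equiv I_D$, in which case $\mu_t$, and hence $\mu_0$, is an isotropic Gaussian. The statements about \eqref{EP} then follow from Lemma~\ref{lm:series}.

By Lemma~\ref{lm:derivatives} below,
\begin{align*}
Q_2&=\sA[(u-1)^2],\\
Q_3&=\sB[1]+\sA[(u-1)^2(2u+1)],\\
Q_4&=\sC[1]+\sB[12u-4]+\sA[6u^4-8u^3+2],\\
Q_5&=\sR+\sC[20u-5]+30\sT+60\,\sB[u^2+uv-u]+\sA[24u^5-30u^4+6].
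\end{align*}
This settles $m=2$ and $m=3$. For the other two orders we subtract the non-negative quantities $S_1,S_2,S_3$ of Lemma~\ref{lm:squares} below:
\begin{align*}
Q_4-S_1&=7\,\sB[u]+\sA[(u-1)^2(5u^2+6u+1)],\\
Q_5-S_2-8S_3&=5\,\sC[u]+\sB\big[25u^2+30uv-45u+\tfrac{39}4\big]\\
&\qquad+\sA[(u-1)^2(16u^3+2u^2+4u+6)].
\end{align*}
By symmetry, the $\sB$ term in the second identity equals
\[
\sB\Big[5\big(u+v+w-\tfrac76\big)^2+10\big(u-\tfrac12\big)^2+\tfrac49\Big]\ge0.
\]
As $\kappa_i\ge0$, we have $\sB[u]\ge0$ and $\sC[u]\ge0$, and both cofactors of $(u-1)^2$ are at least $1$ at $u=\kappa_i$. This proves \eqref{goal}.
\end{proof}

\begin{lemma}\label{lm:derivatives}
For any $\mu_0$, the quantities $P_m=D(m-1)!\,a_m$ satisfy
\begin{gather*}
P_1=\sA[u],\qquad P_2=\sA[u^2],\qquad P_3=\sB[1]+2\sA[u^3],\qquad P_4=\sC[1]+12\,\sB[u]+6\sA[u^4],\\
P_5=\sR+20\,\sC[u]+30\sT+60\,\sB[u^2+uv]+24\sA[u^5].
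\end{gather*}
\end{lemma}

\begin{proof}
We have $P_1=\EE|\nabla V|^2=\EE\Delta V$ and $P_{m+1}=-\frac d{dt}P_m$. Let $\DD=-\partial_t+\frac12\Delta-\nabla V\cdot\nabla$. Lemma~\ref{lm:regularity}(a) gives $\EE[LF]=0$, and hence $-\frac d{dt}\EE F=\EE[\DD F]$. Directly from the definition,
\[
\DD(\phi\psi)=\phi\,\DD\psi+\psi\,\DD\phi+\nabla\phi\cdot\nabla\psi,\qquad
\DD\partial_i\phi=\partial_i\DD\phi+V_{ir}\partial_r\phi.
\]
The heat equation gives $\DD V_i=0$. Applying the second rule repeatedly, we get
\begin{align*}
\DD V_{ij}&=V_{ir}V_{rj},\\
\DD V_{ijk}&=V_{ir}V_{rjk}+V_{jr}V_{rik}+V_{kr}V_{rij},\\
\DD V_{ijkl}&=V_{ir}V_{rjkl}+V_{jr}V_{rikl}+V_{kr}V_{rijl}+V_{lr}V_{rijk}
+V_{ijr}V_{rkl}+V_{ikr}V_{rjl}+V_{ilr}V_{rjk}.
\end{align*}
The product rule now yields
\begin{align*}
-\tfrac d{dt}\sA[u]&=\sA[u^2], & -\tfrac d{dt}\sB[1]&=\sC[1]+6\,\sB[u],\\
-\tfrac d{dt}\sA[u^2]&=2\sA[u^3]+\sB[1], & -\tfrac d{dt}\sB[u]&=\sC[u]+2\sT+\sB[3u^2+4uv],\\
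-\tfrac d{dt}\sA[u^3]&=3\sA[u^4]+3\,\sB[u], & -\tfrac d{dt}\sC[1]&=\sR+8\,\sC[u]+6\sT,\\
-\tfrac d{dt}\sA[u^4]&=4\sA[u^5]+\sB[4u^2+2uv].
\end{align*}
For example, consider $\sB[u]=\EE[V_{ij}V_{ikl}V_{jkl}]$. Applying $\DD$ to the first factor gives $\sB[u^2]$, and applying it to either of the others gives $\sB[u(u+v+w)]$. The three pairs of gradients give $\sC[u]$, $\sT$ and $\sT$. The formulas for $P_2,\dots,P_5$ follow in turn.
\end{proof}

\begin{lemma}\label{lm:squares}
For any $\mu_0$, with $\DD B$ the tensor $(\DD V_{ijk})$ displayed above,
\begin{align*}
S_1&:=\EE\big|LA-(A-I_D)^2\big|^2=\sC[1]+\sB[5u-4]+\sA[(u-1)^4],\\
S_2&:=\EE\big|LB+\tfrac52B-\DD B\big|^2=\sR+\sC[7u-5]+6\sT+\sB\big[3u^2+6uv-15u+\tfrac{25}4\big],\\
S_3&:=\EE\tr\big(A\,(LA+I_D-A^2)^2\big)=\sC[u]+3\sT+\sB[4u^2+3uv-2]+\sA[u(1-u^2)^2].
\end{align*}
If $\mu_0$ is log-concave, all three are non-negative.
\end{lemma}

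\begin{proof}
For polynomials $\chi,\phi,\psi$ in the derivatives of $V$, we have $\EE[\phi L\psi]=-\EE[\nabla\phi\cdot\nabla\psi]$ and $\nabla L\phi=L\nabla\phi-A\nabla\phi$. Hence the weighted Bochner formula
\begin{align*}
\EE[\chi\,L\phi\,L\psi]&=-\EE[L\phi\;\nabla\chi\cdot\nabla\psi]-\EE[\chi\,(L\nabla\phi-A\nabla\phi)\cdot\nabla\psi]\\
&=\EE\big[\chi\,\langle\nabla^2\phi,\nabla^2\psi\rangle+\chi\,A(\nabla\phi,\nabla\psi)\\
&\qquad\quad+\nabla^2\chi(\nabla\phi,\nabla\psi)+\nabla^2\phi(\nabla\chi,\nabla\psi)+\nabla^2\psi(\nabla\chi,\nabla\phi)\big].
\end{align*}
Take $(\chi,\phi,\psi)$ equal to $(1,V_{ij},V_{ij})$, then $(1,V_{ijk},V_{ijk})$, then $(V_{ij},V_{jk},V_{ki})$, and sum over the indices. This gives
\[
\EE|LA|^2=\sC[1]+\sB[u],\qquad \EE|LB|^2=\sR+\sC[u],\qquad \EE\tr\big(A(LA)^2\big)=\sC[u]+\sB[uv]+3\sT.
\]
The cross terms need one integration by parts. For any polynomial $p$,
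\begin{gather*}
\EE\tr\big(p(A)\,LA\big)=-\sB\Big[\frac{p(u)-p(v)}{u-v}\Big],\qquad \EE\langle LB,B\rangle=-\sC[1],\\
\EE\langle LB,\DD B\rangle=-3\,\EE\big[V_{ijkl}\,\partial_l(V_{ir}V_{rjk})\big]=-3\,\sC[u]-3\sT.
\end{gather*}
Finally, $\EE|\frac52B-\DD B|^2=\sB[(\frac52-u-v-w)^2]$. Expanding the three squares, with $p=(u-1)^2$ for $S_1$ and $p=u-u^3$ for $S_3$, gives the identities. In the log-concave case $A$ is positive semi-definite, and $LA+I_D-A^2$ is symmetric, so $S_3\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eleven}]
The density of $\nu$ is proportional to $e^{-x^2/2}\cosh x$, so its potential has second derivative $\tanh^2x\ge0$. For both measures in the statement, $N$ extends smoothly to a neighborhood of $t=0$. By continuity and Lemma~\ref{lm:regularity}(c), it suffices to show that, at $t=0$, $e_{11}<0$ in case (a) and $e_{14}<0$ in case (b).

Let $a_m=a_m(0)$ refer to $\nu$. By Lemma~\ref{lm:values} below, $|a_m-\tilde a_m|\le\delta:=4\cdot10^{-4}$ for the numbers $\tilde a_m$ in the following table. The numbers $\tilde e_m$ are obtained from the $\tilde a_m$ by the recurrence \eqref{recurrence}, and are displayed to five decimals.
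\begin{equation}\label{table}
\begin{array}{c|ccccccc}
m&1&2&3&4&5&6&7\\\hline
\tilde a_m&0.5504&0.4173&0.4659&0.6131&0.8057&1.0094&1.2024\\
\tilde e_m&0.55040&0.05718&0.06825&0.07381&0.07450&0.07121&0.06489\\[6pt]
m&8&9&10&11&12&13&14\\\hline
\tilde a_m&1.3710&1.5077&1.6088&1.6737&1.7038&1.7018&1.6711\\
\tilde e_m&0.05639&0.04656&0.03609&0.02561&0.01561&0.00645&-0.00161
\end{array}
\end{equation}

(a) The table shows that $a_{11}<1.675<1.68<a_{10}^{11/10}$, so \eqref{chain} fails at $M=11$. To obtain an explicit dimension, put $\lambda=21/20$, $\theta=1/D\le0.01$ and $d_k=1-a_k\lambda^{-k}$. By \eqref{diluted}, the $e_{11}$ of the product measure equals $\lambda^{11}(c_{10}-c_{11})$, where
\[
\sum_{n\ge0}c_nz^n=\exp\Big(\theta\sum_{k\ge1}\frac{d_k}kz^k\Big),\qquad\text{that is,}\quad c_0=1,\quad nc_n=\theta\sum_{k=1}^nd_kc_{n-k}.
\]
By the table, $d_1,\dots,d_{11}\in[0,1]$, $d_{11}>0.021$, and, entrywise,
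\[
(d_1,\dots,d_{10})\le(0.48,\ 0.63,\ 0.60,\ 0.50,\ 0.37,\ 0.25,\ 0.15,\ 0.08,\ 0.03,\ 0.013).
\]
So $c_1,\dots,c_{11}$ are non-negative and are bounded by the coefficients of $(1-z)^{-\theta}$. In particular $c_n\le\frac\theta n\prod_{k=1}^{n-1}(1+\theta/k)\le1.03\,\theta/n$ for $1\le n\le9$. Since $\sum_{k=1}^9d_k/(10-k)<0.56$,
\[
c_{10}\le\frac\theta{10}\,(0.013+0.0103\cdot0.56)<0.0019\,\theta<\frac{\theta\,d_{11}}{11}\le c_{11}.
\]

(b) The measures $\nu^{\otimes D}$ and $\nu$ have the same function $N$. Modulo $z^{15}$, the series \eqref{series} for $(a_k)$ is the series for $(\tilde a_k)$ multiplied by $\exp\big(\sum_{k\le14}(\tilde a_k-a_k)z^k/k\big)$. The non-constant coefficients of this factor are bounded in absolute value by those of $(1-z)^{-\delta}$, which are at most $\delta$. Hence, for $m\le14$,
\begin{equation}\label{propagation}
|e_m-\tilde e_m|\le\delta\Big(1+\sum_{k=1}^{13}|\tilde e_k|\Big)<2.2\,\delta<0.0009.
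\end{equation}
As $\tilde e_{14}<-0.0016$, we conclude that $e_{14}<0$.
\end{proof}

\begin{lemma}\label{lm:values}
Let $\Lambda_m$ denote the Laguerre polynomial $L^{(1)}_{m-1}$, so that $\Lambda_0=0$, $\Lambda_1=1$ and $\Lambda_{m+1}(x)=(2-x/m)\Lambda_m(x)-\Lambda_{m-1}(x)$. Let
\[
\rho(\xi)=\frac1{2\cosh(\pi\xi/2)},\qquad g_m(\xi)=e^{-(1+\xi^2)/2}\,\Lambda_m\Big(\frac{1+\xi^2}2\Big).
\]
For $\mu_0=\nu$ and all $m\ge1$, we have $a_m(0)=1-\int_\RR\rho\,g_m$. For $m\le14$, this number is within $4\cdot10^{-4}$ of the entry $\tilde a_m$ of \eqref{table}.
\end{lemma}

\begin{proof}
We use two classical facts \cite[22.9.15 and 22.14.13]{AS64}:
\begin{equation}\label{laguerre}
\sum_{m\ge1}e^{-x}\Lambda_m(x)z^{m-1}=\frac{e^{-x/(1-z)}}{(1-z)^2}\quad(|z|<1),\qquad
|\Lambda_m(x)|\le me^{x/2}\quad(x\ge0).
\end{equation}
Put $\tau=1+t$. Then $f_t(x)=(2\pi\tau)^{-1/2}e^{-(1+x^2)/(2\tau)}\cosh(x/\tau)$, so $V''(x)=\tau^{-1}-\tau^{-2}\cosh^{-2}(x/\tau)$. The probability density $\rho$ has characteristic function $1/\cosh$. Therefore
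\[
y'(t)=\EE V''=\frac1\tau-\frac1{\tau^2}\int_\RR\frac{e^{-(1+x^2)/(2\tau)}}{\sqrt{2\pi\tau}\,\cosh(x/\tau)}\,dx
=\frac1\tau-\frac1{\tau^2}\int_\RR e^{-(1+\xi^2)/(2\tau)}\rho(\xi)\,d\xi.
\]
The right-hand side is holomorphic in $\operatorname{Re}\tau>0$. Set $\tau=1-z$ and compare $y'(-z)=\sum_m a_m(0)z^{m-1}$ with \eqref{laguerre}. This gives the formula for $a_m(0)$.

Now let $m\le14$. We evaluate the integral by the trapezoidal rule with step $1/2$, and bound the error in the usual way (see \cite{TW14}). The function $\rho g_m$ is an even Schwartz function, so by Poisson summation
\[
\frac12\sum_{j\in\mathbb Z}(\rho g_m)(j/2)-\int_\RR\rho g_m=2\sum_{k\ge1}\int_\RR(\rho g_m)(\xi)\,e^{4\pi ik\xi}\,d\xi.
\]
Move each integral on the right to the line $\RR+2i$. The only pole crossed is $\xi=i$. There $\rho$ has residue $1/(\pi i)$ and $g_m(i)=\Lambda_m(0)=m$, so the pole contributes $2me^{-4\pi k}$.

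On the new line, $|\rho(\xi+2i)|=\rho(\xi)$. For $|z|=2/3$, minimizing a quadratic in $\xi\in\RR$ gives
\[
\operatorname{Re}\frac{1+(\xi+2i)^2}{1-z}\ge-\frac4{\operatorname{Re}(1-z)}\ge-12.
\]
Cauchy's estimate in \eqref{laguerre} then yields $|g_m(\xi+2i)|\le9e^6(3/2)^{13}<7.1\cdot10^5$. So the error of the rule is at most
\[
\frac{56}{e^{4\pi}-1}+\frac{2\cdot7.1\cdot10^5}{e^{8\pi}-1}<2.2\cdot10^{-4}.
\]
By the bound in \eqref{laguerre}, the nodes with $|j|\ge9$ contribute at most $14\sum_{j\ge9}e^{-\pi j/4-(4+j^2)/16}<0.8\cdot10^{-4}$. Consequently $a_m(0)$ is within $3\cdot10^{-4}$ of
\[
1-\sum_{j=0}^8\omega_j\Lambda_m(x_j),\qquad x_j=\frac{4+j^2}8,\qquad \omega_0=\frac{e^{-1/2}}4,\qquad \omega_j=\frac{e^{-x_j}}{2\cosh(\pi j/4)}\quad(j\ge1).
\]
Evaluating these nine-term sums with the recurrence for $\Lambda_m$ gives the numbers $\tilde a_m$ to within $10^{-4}$. For the two decisive orders in case (a), the rounded data are as follows.
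\[
\begin{array}{c|r|r|r}
j&10^6\,\omega_j&\Lambda_{10}(x_j)&\Lambda_{11}(x_j)\\\hline
0&151633&-1.2709&-1.6603\\
1&202045&-1.7875&-1.9799\\
2&73307&-1.0920&-0.6731\\
3&18497&1.3267&1.5984\\
4&3541&0.4913&-0.3890\\
5&525&-2.3848&-1.8698\\
6&60.5&1.8709&3.6272\\
7&5.4&4.2351&-1.1643\\
8&0.4&-14.4268&-12.1268
\end{array}
\]
The corresponding weighted sums are $-0.6088$ and $-0.6737$, to four decimals.
\end{proof}

\begin{remark}
By \eqref{table} and \eqref{propagation}, at small times $\nu$ satisfies the inequalities of \eqref{EP} up to order $13$, while \eqref{chain} fails at $M=11$. So for one measure at one time, which is how the argument of \cite{Wan24} proceeds, the conclusion $a_m\ge a_1^m$ cannot be upgraded to \eqref{chain}. At those times $\nu$ also satisfies the inequalities of \eqref{McK} up to order $14$. This distinguishes it from the examples of \cite{GS26,ZFGW26}, where the failure of \eqref{EP} is deduced from a failure of \eqref{GCM}.
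\end{remark}

\end{document}
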